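\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\bf \Large Approximation of the Set of Trajectories\\ of Nonlinear Control Systems by Graphs of Polynomial Size:\\ \vspace{2mm} the Exact Worst-Case Exponent of the Number of States}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} A nonlinear control system in $\R^n$ with controls in a ball of $L_p$, $1<p\le\infty$, is considered on a finite time interval. Its right-hand side is continuous and satisfies Lipschitz and growth conditions. The set of trajectories is approximated, in the Hausdorff distance of the uniform norm, by the set of paths of a finite graph whose edges carry arcs. Let $\kappa=\max\{2n+2,\ n+p/(p-1)\}$ for $p<\infty$ and $\kappa=2n$ for $p=\infty$. It is proved that accuracy $\eps$ is always attained by a graph with polynomially many edges and $O(\eps^{-\kappa})$ vertices, with one extra logarithmic factor if $p=(n+2)/(n+1)$. Conversely, for all $n$ and $p$ there is an autonomous Lipschitz system for which every graph of accuracy $\eps$ with polynomially many edges has at least $\eps^{-\kappa+o(1)}$ vertices. The lower bound allows arbitrary adaptive meshes, curved edges and hidden memory.

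\section{Introduction}

The behaviour of a control system can be recorded at three levels of detail. The attainable set tells where the system can be at one instant, the integral funnel collects these sets over all instants, and the set of trajectories tells which motions are possible. The last object is needed for any question that involves several instants, such as whether two targets can be visited in turn while an obstacle is avoided. It is therefore important to know how large a finite model of this set has to be.

The answer depends on the constraint on the controls. Under a geometric constraint the velocities are bounded. Under an integral constraint the system can move arbitrarily fast for a short time, and its future depends on the resource that is left. Attainable sets of nonlinear systems with an integral constraint were approximated by Guseinov \cite{gus}. Huseyin, Huseyin and Guseinov \cite{hhg} proved that the whole set of trajectories is approximated by finitely many Euler broken lines. One of their parameters comes from a compactness argument, so no estimate of size is obtained. Moreover, their broken lines form a tree, and a tree must be exponentially large: already for $\dot x=u$, every $\eps$-net of the set of trajectories has at least $2^{c/\eps}$ elements \cite{kt}. A related obstruction for planning trees is given in \cite{dh}.

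Polynomial size becomes possible when branches are allowed to merge, so that the tree becomes a graph. Grid methods and symbolic models \cite{pgt,rei} have this form. For convex-valued Lipschitz differential inclusions with bounded velocities, the fully discrete Euler scheme \cite{br,rw} attains accuracy of order $\eps$ with time step $\eps$ and spatial mesh $\eps^2$. This gives a graph with $O(\eps^{-2n-1})$ vertices, or states. The integral funnel, in contrast, has an $\eps$-net of $O(\eps^{-n-1})$ points. The fine mesh is used because rounding errors may accumulate along a path, and one may ask whether adaptive meshes, better rounding rules or additional memory can close this gap. Lower bounds for the size of finite abstractions were obtained by Delimpaltadakis and Gleizer \cite{dg}, but they concern deterministic discrete-time systems without controls and do not address this question.

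In this paper the worst-case number of states is determined, up to a factor $\eps^{o(1)}$, among all graphs with polynomially many edges and under the hypotheses of \cite{hhg}. It is $\eps^{-\kappa(n,p)}$, where
\begin{equation}\label{kappa}
\kappa(n,p)=\begin{cases}
n+\frac{p}{p-1}, & 1<p\le \frac{n+2}{n+1},\\[1mm]
2n+2, & \frac{n+2}{n+1}\le p<\infty,\\[1mm]
2n, & p=\infty.
\end{cases}
\end{equation}
Thus the gap cannot be closed. Under an energy constraint ($p=2$) the set of trajectories may require the square of the number $\eps^{-n-1}$ that suffices for the funnel. For bounded controls the Euler scheme is within one power of $\eps$ of the optimum, and that power can be saved.

The lower bound begins by labelling each vertex with the largest value of an integral over the paths leading to it. This device comes from lower bounds for approximate counting by deterministic branching programs, due to Ajtai et al.\ \cite{abj} and Wang \cite{wang}. Here the graph is nondeterministic, since the approximating path may depend on the entire future of the trajectory. The labels are therefore counted in a different way, using random trajectories that oscillate on several scales.

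The remaining sections are as follows. Section 2 gives the assumptions, the definition of a graph model and two auxiliary propositions. In Section 3 a model with the number of states given by (\ref{kappa}) is obtained for every system (Theorem \ref{upper}). In Section 4 it is proved that the exponent cannot be decreased (Theorem \ref{lower}).

\section{The System's Dynamics and Graph Models}

We study the control system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad t\in[0,\theta],
\end{equation}
where $x(t)\in\R^n$ and $u(t)\in\R^m$. Let $p\in(1,\infty]$ and $r>0$. A measurable control is admissible if $\|u(\cdot)\|_p\le r$, and $X_{p,r}$ denotes the set of trajectories generated by admissible controls. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_C$ for the uniform norm, and $h_C$ for the Hausdorff distance defined by $\|\cdot\|_C$. The assumptions are those of \cite{hhg}.

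\vspace{2mm}
\textbf{2.A.} $f$ is continuous on $[0,\theta]\times\R^n\times\R^m$.

\vspace{1mm}
\textbf{2.B.} For each bounded subset of $\R^n$ there are constants $\gamma_1,\gamma_2,\gamma_3$ such that
\[
\|f(t,x,u)-f(t,x',u')\|\le[\gamma_1+\gamma_2(\|u\|+\|u'\|)]\,\|x-x'\|+\gamma_3\|u-u'\|
\]
for all $x,x'$ in this subset and all $t,u,u'$.

\vspace{1mm}
\textbf{2.C.} $\|f(t,x,u)\|\le \gamma_0(1+\|x\|)(1+\|u\|)$ everywhere, for some constant $\gamma_0$.
\vspace{2mm}

By a \emph{graph} $G$ we mean a finite directed graph, with parallel edges allowed, that carries the following data. Each vertex $v$ has a time $t_v\in[0,\theta]$ and a position $x_v\in\R^n$. Each edge from $v$ to $v'$ satisfies $t_v<t_{v'}$ and carries a continuous arc $[t_v,t_{v'}]\to\R^n$ from $x_v$ to $x_{v'}$. Different vertices may have the same time and position, so a vertex can store any additional information.

A path is \emph{complete} if it starts at time $0$ and ends at time $\theta$. Let $Z(G)$ be the set of functions obtained by concatenating the arcs of complete paths. We call $G$ an \emph{$\eps$-model} of the system if
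\[
h_C(X_{p,r},Z(G))\le\eps .
\]
Some restriction on the edges is necessary for the number of vertices to be meaningful, since otherwise each element of an $\eps$-net could be placed on a single edge. We denote by $N_K(\eps)$ the least number of vertices of an $\eps$-model with at most $\eps^{-K}$ edges, and put $N_K(\eps)=\infty$ if there is no such model.

Rescaling $t$ and $u$ changes $\theta$ and $r$ arbitrarily. It preserves Conditions 2.A--2.C, autonomy and global Lipschitz continuity. Until the end of Section 3 we take $\theta=r=1$.

By the Gronwall inequality, each admissible control generates a unique trajectory, and all trajectories stay in a ball $\|x\|\le\alpha_*$. Composing $f$ with the projection of $x$ onto this ball does not change $X_{p,r}$. Hence we may assume that, for some $L$ and all arguments,
\begin{equation}\label{lip}
\begin{gathered}
\|f(t,x,u)\|\le L(1+\|u\|),\qquad \|f(t,x,u)-f(t,x,u')\|\le L\|u-u'\|,\\
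\|f(t,x,u)-f(t,x',u)\|\le L(1+\|u\|)\|x-x'\|.
\end{gathered}
\end{equation}
In Sections 2 and 3, $\eps$ is sufficiently small, and $C,c$ denote positive constants that depend only on $n,p,L,\alpha_*$ and may change from line to line.

For $p<\infty$ put $\beta=\eps^{-1/(p-1)}$ and $w(u)=\|u\|^p$. For $p=\infty$ put $\beta=1$ and $w=0$. A \emph{truncated process} is a pair $(x,u)$, where $u$ is an admissible control with $\|u(t)\|\le\beta$ and $x$ is its trajectory.

\begin{proposition}\label{trunc}
Every element of $X_{p,r}$ is within $C\eps$ of the trajectory of a truncated process.
\end{proposition}

\begin{proof}
Only $p<\infty$ needs a proof. Replace $u(t)$ by $0$ where $\|u(t)\|>\beta$. The change has $L_1$ norm at most $\beta^{1-p}=\eps$. Now apply (\ref{lip}) and the Gronwall inequality.
\end{proof}

A \emph{relaxed control} $\nu$ is a measurable family of probability measures $\nu_t$ on the ball $\|u\|\le\beta$. We write $f(t,x,\nu_t)=\int f(t,x,u)\,d\nu_t(u)$ and identify an ordinary control with a family of point masses. For an interval $J$ set
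\[
A_\nu(J)=\int_J\!\int(1+\|u\|)\,d\nu_t\,dt,\qquad R_\nu(J)=\int_J\!\int w(u)\,d\nu_t\,dt,\qquad \ell_\nu(J)=|J|+R_\nu(J),
\]
\[
S_\nu(J)=\eps\int_J\!\int\|u\|^{2p-1}d\nu_t\,dt\quad(p<\infty),\qquad S_\nu(J)=0\quad(p=\infty).
\]
Thus $R_\nu$ is the consumed resource. Since $\|u\|\le\beta$, we have
\begin{equation}\label{elem}
A_\nu\le2\ell_\nu,\qquad \eps\ell_\nu\le A_\nu,\qquad S_\nu\le R_\nu .
\end{equation}
The \emph{defect} of an absolutely continuous function $z$ with respect to $\nu$ is
\[
D(z,\nu;J)=\int_J\|\dot z(t)-f(t,z(t),\nu_t)\|\,dt .
\]
The next proposition shows that the part $S_\nu$ of the resource can be saved at the price of an error of order $\eps$.

\begin{proposition}\label{repair}
Let $z(0)=x_0$, and suppose that on the interval $[0,1]$
\[
D(z,\nu)\le M\eps,\qquad R_\nu\le3,\qquad R_\nu-S_\nu\le1+3\eps .
\]
Then $z$ is within $C(M+1)\eps$ of an element of $X_{p,r}$.
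\end{proposition}

\begin{proof}
If $p<\infty$, keep the fraction $(1-4\eps)(1-\eps\|u\|^{p-1})$ of the mass of $\nu_t$ at each $u$, and move the rest to the origin. The new relaxed control consumes $(1-4\eps)(R_\nu-S_\nu)<1$. By (\ref{lip}), the defect increases by at most $L\eps(4A_\nu+R_\nu)\le C\eps$. If $p=\infty$, leave $\nu$ unchanged.

By the Gronwall inequality, $z$ is within $C(M+1)\eps$ of the trajectory of the resulting relaxed control. We now use the relaxation theorem \cite{warga}: if the control set is compact and the right-hand side is continuous, bounded and Lipschitz in the state, then every relaxed trajectory is a uniform limit of ordinary trajectories with the same initial point. Applied to the system in $\R^{n+1}$ with right-hand side $(f,w)$, it gives approximating controls which eventually consume less than $1$. These controls are admissible.
\end{proof}

\section{Approximation of the Set of Trajectories with Few States}

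The construction rests on an alternative. As long as a piece of trajectory is determined by its endpoints and its consumption, no vertex is needed inside it. Once it is not determined, there is a second piece with almost the same data. Mixing the two controls then moves the trajectory along a segment of length of order $\eps$, so it can be made to cross a wall of a coarse grid. Fine grids are needed only on these walls.

Let $\Gamma$ be the uniform partition of $[0,1]$ with step $h=1/\lceil\beta/\eps\rceil$. During one step, the trajectory of a truncated process moves by at most $2L\eps$.

For $a\le b$ in $\Gamma$, the \emph{type} of a truncated process $(x,u)$ on $[a,b]$ consists of $a$, $b$ and the coordinates of $x(a)$, $x(b)$, $R_u([a,b])$, these coordinates being rounded down to multiples of $\eps^3$. There are at most $Ch^{-2}\eps^{-3(2n+1)}$ types.

For an integer $j\ge0$, called a \emph{level}, put
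\[
h_j=2^{-j}\eps,\qquad E_j=2^{j(p-1)}\eps\quad(p<\infty),\qquad E_j=\eps\quad(p=\infty).
\]
For finite $p$, the number $E_j$ is the resource used by a control of norm $2^j$ during the time $h_j$.

\begin{proposition}\label{detour}
There are constants $c_1,C_1>0$ with the following property. Let truncated processes $(x,u)$ and $(\bar x,\bar u)$ have the same type on $I=[a,b]$, and let
\[
H=\max_I\|\bar x-x\|\ge24e^{2L}\eps .
\]
Then $\ell_u(I)\ge c\eps$. Moreover, there exist an absolutely continuous $z$ and a relaxed control $\nu$ on $I$, a level $j$ with $2^j\le C_1\beta$, and a time $\tau\in h_j\Z\cap(a,b)$ such that:

{\rm(i)} $z=x$ at $a$ and $b$, $\|z-x\|\le2\eps$ on $I$, and $R_\nu(I)\le R_u(I)+\eps^3$;

{\rm(ii)} $D(z,\nu;J)\le C\eps\,\ell_\nu(J)$ for every interval $J\subset I$;

{\rm(iii)} some coordinate of $z(\tau)$ is a multiple of $\eps/(2n)$;

{\rm(iv)} at least one of the intervals $J=[a,\tau]$ and $J=[\tau,b]$ satisfies
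\begin{equation}\label{pay}
\ell_\nu(J)\ge c_1E_j,\qquad \eps\ell_\nu(J)+S_\nu(J)\ge c_1E_j^2 .
\end{equation}
\end{proposition}

\begin{proof}
Equality of types gives $\|\bar x-x\|\le\sqrt n\,\eps^3$ at $a$ and $b$, and $\ell_{\bar u}(I)\le\ell_u(I)+\eps^3$. By (\ref{lip}) and (\ref{elem}),
\[
H\le\sqrt n\,\eps^3+2L(2\ell_u(I)+\eps^3),
\]
so $\ell_u(I)\ge c\eps$. Put
\[
g_0(t)=\int_a^t\big[f(s,x(s),\bar u(s))-f(s,x(s),u(s))\big]\,ds .
\]
Then
\[
\bar x(t)-x(t)=\bar x(a)-x(a)+g_0(t)+\int_a^t\big[f(s,\bar x(s),\bar u(s))-f(s,x(s),\bar u(s))\big]\,ds .
\]
Since $A_{\bar u}(I)\le2$, the Gronwall inequality gives $H\le e^{2L}(\|g_0\|_C+\sqrt n\,\eps^3)$. Taking $t=b$ gives $\|g_0(b)\|\le2\sqrt n\,\eps^3+2LH\ell_{\bar u}(I)$. Consequently,
\begin{equation}\label{g0}
H\le2e^{2L}\|g_0\|_C,\qquad \|g_0(b)\|\le CH\ell_u(I).
\end{equation}

We correct $g_0$ so that it vanishes at both ends. Let $\chi(t)=2\ell_u([a,t])/\ell_u(I)$ and
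\[
g_1=g_0-\min\{\chi,1\}\,g_0(b),\qquad g_2=g_0-\max\{\chi-1,0\}\,g_0(b).
\]
Let $g$ be the one with the larger uniform norm. At the point where $\chi=1$ we have $g_2-g_1=g_0(b)$. Hence $\|g_0(b)\|\le2\|g\|_C$ and $\|g_0\|_C\le3\|g\|_C$. Together with (\ref{g0}), this gives
\begin{equation}\label{g}
g(a)=g(b)=0,\qquad\|g\|_C\ge4\eps,\qquad \|\dot g(t)-\dot g_0(t)\|\le C\|g\|_C\,\big(1+w(u(t))\big).
\end{equation}

Take any $\lambda$ with $\eps\le\lambda\|g\|_C\le2\eps$, so that $\lambda\le1/2$, and set
\[
z=x+\lambda g,\qquad \nu_t=(1-\lambda)\delta_{u(t)}+\lambda\delta_{\bar u(t)} .
\]
Property (i) is immediate. We have $\dot z=f(t,x,\nu_t)+\lambda(\dot g-\dot g_0)$ and $\ell_u\le2\ell_\nu$, so (ii) follows from (\ref{lip}), (\ref{elem}) and (\ref{g}). The same estimates and $\lambda\le1-\lambda$ show that
\begin{equation}\label{var}
\int_W\|\lambda\dot g\|\,dt\le LA_\nu(W)+C\eps\ell_\nu(W)\le CA_\nu(W)
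\end{equation}
for every interval $W\subset I$.

Let $j$ be the least level for which some $\tau\in h_j\Z\cap I$ satisfies $\|g(\tau)\|\ge\|g\|_C/2$. It exists by continuity, and $\tau\in(a,b)$. As $\lambda$ runs through its range, $z(\tau)$ describes a segment of length at least $\eps/2$. Some coordinate therefore varies by at least $\eps/(2n)$, and we fix $\lambda$ so that (iii) holds.

It remains to prove (iv) and to bound $j$. If $j=0$, put $W=[a,\tau]$. If $j\ge1$, let $t^*$ be a maximum point of $\|g\|$, and let $[t^-,t^+]$ be the intersection of $I$ with a cell of the grid $h_{j-1}\Z$ containing $t^*$. By the minimality of $j$ and (\ref{g}), $\|g(t^\pm)\|<\|g\|_C/2$. Put $W=[t^-,t^*]$ if $\tau\ge t^*$, and $W=[t^*,t^+]$ otherwise.

In every case $W$ lies on one side of $\tau$, and $\lambda g$ changes by at least $\eps/2$ on $W$. By (\ref{var}), $A_\nu(W)\ge c\eps$, and hence $\ell_\nu(W)\ge c\eps$. This proves (\ref{pay}) if $j=0$ or $p=\infty$.

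If $j\ge1$, then $|W|\le2h_j$. Thus $c\eps\le A_\nu(W)\le4\beta h_j$, which gives $2^j\le C_1\beta$. Also, by the Jensen inequality,
\[
\int_W\!\int(1+\|u\|)^s\,d\nu_t\,dt\ge(c\eps)^s(2h_j)^{1-s},\qquad s\ge1 .
\]
For finite $p$, the choices $s=p$ and $s=2p-1$ give the two inequalities in (\ref{pay}).
\end{proof}

\begin{theorem}\label{upper}
For all $n\ge1$ and $p\in(1,\infty]$ there is a number $K_0=K_0(n,p)$ such that every system (\ref{sys}) satisfying Conditions 2.A--2.C has, for all sufficiently small $\eps$,
\[
N_{K_0}(\eps)\le\begin{cases}C\eps^{-\kappa(n,p)}, & p\ne\frac{n+2}{n+1},\\[1mm] C\eps^{-\kappa(n,p)}\ln(1/\eps), & p=\frac{n+2}{n+1}.\end{cases}
\]
Here $\kappa(n,p)$ is defined by (\ref{kappa}), and $C$ does not depend on $\eps$.
\end{theorem}

\begin{proof}
It is enough to obtain a $C\eps$-model with these bounds, since $\eps$ can then be divided by $C$ and $K_0$ increased by one.

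\vspace{1mm}
\emph{Step 1. The vertices.} Besides its time and position, each vertex $v$ has a resource mark $R_v$ and a weight $E_v$.

The initial vertex has $t_v=0$, $x_v=x_0$, $R_v=0$ and $E_v=1$. The terminal vertices have $t_v=1$, $x_v\in\eps\Z^n$ with $\|x_v\|\le\alpha_*+1$, $R_v=1+\eps$ and $E_v=1$. An inner vertex is specified by the following data:
\begin{itemize}
\item a level $j$ with $2^j\le C_1\beta$, which determines the weight $E_v=E_j$, and a sign $+$ or $-$;
\item a time $t_v\in h_j\Z\cap(0,1)$;
\item a position with $\|x_v\|\le\alpha_*+1$, of which one coordinate is a multiple of $\eps/(2n)$ and the others are multiples of $\eps E_j$;
\item a mark $R_v\in[0,2]$ which is a multiple of $c_1E_j^2/4$ (only $R_v=0$ if $p=\infty$).
\end{itemize}

Note that $E_j\le C$ for these levels. For finite $p$, the number of inner vertices of level $j$ is therefore at most
\[
C\,h_j^{-1}\,\eps^{-1}(\eps E_j)^{-(n-1)}E_j^{-2}=C\,\eps^{-2n-2}\,2^{\,j[1-(n+1)(p-1)]}.
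\]
We sum over $2^j\le C_1\eps^{-1/(p-1)}$. The sum is at most $C\eps^{-2n-2}$ if $(n+1)(p-1)>1$, at most $C\eps^{-2n-2}\ln(1/\eps)$ if $(n+1)(p-1)=1$, and at most $C\eps^{-n-p/(p-1)}$ otherwise. For $p=\infty$ there are boundedly many levels, each with at most $C\eps^{-2}\eps^{-2(n-1)}$ vertices. There are at most $C\eps^{-n}$ terminal vertices. So the number of vertices is as claimed.

\vspace{1mm}
\emph{Step 2. Links.} Let $t_v<t_{v'}$ and $J=[t_v,t_{v'}]$. A \emph{link} from $v$ to $v'$ is a pair $(z,\nu)$ on $J$, with $z$ absolutely continuous, $z(t_v)=x_v$ and $z(t_{v'})=x_{v'}$, such that:

\vspace{1mm}
(L1) $D(z,\nu;J)\le C_2\eps\,(\ell_\nu(J)+E_v+E_{v'})$, where the constant $C_2$ is fixed in Step 3;

(L2) $R_\nu(J)\le R_{v'}-R_v+c_1E_{v'}^2/4$, the last term being omitted if $v'$ is terminal;

(L3) if $v$ has sign $+$, then (\ref{pay}) holds for the level of $v$, and if $v'$ has sign $-$, then (\ref{pay}) holds for the level of $v'$.
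\vspace{1mm}

We claim that every chain of links from the initial vertex to a terminal vertex is within $C\eps$ of an element of $X_{p,r}$. Let $(z,\nu)$ be the concatenation, and let $\ell,R,S,D$ be its quantities on $[0,1]$. By (L3), each inner vertex of the chain has an adjacent link which satisfies (\ref{pay}) for its level. Each link is used in this way at most twice. Summing over the inner vertices gives
\[
c_1\sum E_v\le2\ell,\qquad c_1\sum E_v^2\le2(\eps\ell+S).
\]
Adding the inequalities (L2), we obtain
\[
R\le1+\eps+\tfrac12\big(\eps(1+R)+S\big).
\]
Since $S\le R$, it follows that $R\le3$, and then that $R-S\le1+3\eps$. Adding the inequalities (L1) gives $D\le C_2\eps(\ell+2+2\sum E_v)\le C\eps$. The claim follows from Proposition \ref{repair}.

\vspace{1mm}
\emph{Step 3. A chain for each truncated process.} For each type that occurs, fix one truncated process of this type as its representative.

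Let $(x,u)$ be a truncated process. For $a\le b$ in $\Gamma$, let $H(a,b)$ be the uniform distance on $[a,b]$ between $x$ and the representative of its type on $[a,b]$. Put $a_0=0$. As long as possible, let $a_k$ be the first point $b\in\Gamma$ after $a_{k-1}$ with $H(a_{k-1},b)\ge24e^{2L}\eps$. This divides $[0,1]$ into blocks $[a_{k-1},a_k]$, $k=1,\dots,q$, and a remainder $[a_q,1]$. The remainder may be a single point, and $q$ may be zero.

On each block apply Proposition \ref{detour} to $(x,u)$ and the representative. On the remainder keep $(x,u)$. We obtain a pair $(z,\nu)$ on $[0,1]$, times $\tau_k$ and levels $j_k$. We have $\|z-x\|_C\le2\eps$, and $D(z,\nu;J)\le C\eps\ell_\nu(J)$ for every $J$. Each block has $\ell_u\ge c\eps$, while $\ell_u([0,1])\le2$. Hence $q\le C/\eps$ and
\[
R_\nu([0,1])\le1+q\eps^3\le1+\eps .
\]

Let $v_k$ be the following inner vertex of level $j_k$ and time $\tau_k$. Its position is obtained from $z(\tau_k)$ by keeping the coordinate given by (iii) and rounding the others. Its mark is $R_\nu([0,\tau_k])$ rounded down. Its sign is $-$ if (iv) holds to the left of $\tau_k$, and $+$ otherwise. Let $v_0$ be the initial vertex, and obtain a terminal vertex $v_{q+1}$ by rounding $z(1)$.

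At each of these vertices $\|x_v-z(t_v)\|\le\sqrt n\,\eps E_v\le C\eps$. Add to $z$ the piecewise affine function that equals $x_v-z(t_v)$ at the times $t_v$. The new function is within $C\eps$ of $x$. On the interval $J$ between consecutive vertices $v,v'$, its defect has increased by at most $\sqrt n\,\eps(E_v+E_{v'})+C\eps A_\nu(J)$. So (L1) holds with a suitable constant $C_2$. Condition (L2) holds because the marks were rounded down, and (L3) holds by the choice of signs. We have thus obtained a chain of links within $C\eps$ of $x$.

\vspace{1mm}
\emph{Step 4. The edges.} Define the \emph{code} of a block $[a_{k-1},a_k]$ to be the type of the process on $[a_{k-1},a_k-h]$, and the code of the remainder to be the type on $[a_q,1]$. By the choice of the points $a_k$, on the interval of a code the trajectory is within $24e^{2L}\eps$ of the representative. One further step moves it by at most $2L\eps$. Hence the code determines $x$ up to $C\eps$ on the whole block or remainder.

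Each link from Step 3 lies in at most two consecutive parts of the division. Attach to it the record consisting of its two end vertices and the codes of these parts. Two links with the same record are within $C\eps$ of each other, even if they come from different processes.

For each record that occurs, choose one link with this record and make its arc an edge of $G$. The number of edges is at most the square of the number of vertices times the square of the number of types. This is at most $\eps^{-K_0}$, with $K_0$ depending only on $n$ and $p$.

Every complete path of $G$ is a chain of links, so by Step 2 it is within $C\eps$ of an element of $X_{p,r}$. Conversely, given an element of $X_{p,r}$, apply Proposition \ref{trunc} and Step 3, and replace each link by the edge with the same record. This gives a complete path within $C\eps$ of that element. Hence $G$ is a $C\eps$-model.
\end{proof}

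\begin{remark}
Each arc of $G$ is within $C\eps$ of a function with Lipschitz constant $2L\beta$. It can therefore be replaced by an inscribed broken line with at most $1/h+1$ segments, at the price of a further error $C\eps$. The whole model is then described by polynomially many numbers.
\end{remark}

\section{Lower Bounds for the Number of States}

We use systems in which one coordinate $x_1$ is controlled, while the other coordinates and the consumed resource accumulate integrals $\int\varphi_i(x_1)\,dt$. During a time $\tau$ the control can vary these integrals by about $\tau^2$, whereas a model can afford, on average, an error of only $\eps\tau$. Comparing these quantities on many scales will show that the model has to remember each integral almost to precision $\eps^2$.

The integrals must vary independently on every scale. For $\varphi:\R\to\R^d$ and an interval $I$, let $\varphi_I$ be the mean of $\varphi$ on $I$, and put
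\[
\Sigma_I=\frac1{|I|}\int_I(\varphi(s)-\varphi_I)(\varphi(s)-\varphi_I)^{\top}ds .
\]
We call $\varphi$ \emph{nondegenerate} if it has Lipschitz constant at most $1$ and there is $c>0$ such that
\begin{equation}\label{nondeg}
\langle\Sigma_Ie,e\rangle\ge c\,|I|^2\ln^{-6}(1/|I|)
\end{equation}
for all unit vectors $e$ and all intervals with $0<|I|\le1/2$. Deleting coordinates preserves this property.

\begin{proposition}\label{phi}
For every $d\ge1$ there is a nondegenerate function $\varphi:\R\to\R^d$ with $\|\varphi(s)\|\le1/8$ for all $s$.
\end{proposition}

\begin{proof}
Put
\[
\varphi_i(s)=\frac12\sum_{l\ge1,\ l\equiv i\ (\mathrm{mod}\ d)}l^{-2}64^{-l}\cos(64^ls),\qquad i=1,\dots,d .
\]
Then $\|\varphi\|\le1/8$ and $\|\varphi'\|\le1$. Fix an interval $I$ of length $\tau\le1/2$ and a unit vector $e$, and let $\psi=\langle e,\varphi\rangle$. Choose $i$ with the largest $|e_i|$, and then the least $l\ge1$ with $l\equiv i$ and $4\pi\,64^{-l}\le\tau$. The number $b=\frac12|e_i|\,l^{-2}64^{-l}$ satisfies $c\tau\ln^{-2}(1/\tau)\le b\le\tau$.

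Let $\sigma=\pi\,64^{-l}$, and choose $s\in2\sigma\Z$ with $[s-\sigma,s+\sigma]\subset I$. Consider the second difference $\psi(s+\sigma)-2\psi(s)+\psi(s-\sigma)$. The term of index $l$ contributes $4b$ in absolute value. For $1\le k<l$, the term of index $l-k$ contributes at most $\pi^216^{-k}b$, by the bound on its second derivative and $l/(l-k)\le2^k$. For $k\ge1$, the term of index $l+k$ contributes at most $4\cdot64^{-k}b$. So the second difference is at least $3b$ in absolute value.

It follows that $|\psi-\psi_I|\ge3b/4$ at some point of $I$. By the Lipschitz bound, $|\psi-\psi_I|\ge b/4$ on a subinterval of length $b/2$. Therefore $\int_I(\psi-\psi_I)^2ds\ge b^3/32$, which gives (\ref{nondeg}).
\end{proof}

In the next proposition $x_1$ is the first coordinate of $x$, and inequalities between vectors are coordinatewise. The case $d=0$, in which $\varphi$ and $\Psi$ are absent, is allowed.

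\begin{proposition}\label{count}
Let $\varphi:\R\to\R^d$ be nondegenerate, and let each coordinate of $\Psi:\R^n\to\R^d$ have Lipschitz constant at most $1$. Let $X\subset C([0,4];\R^n)$ have the following properties:

{\rm(a)} $\int_0^4\varphi(x_1(t))\,dt\le\Psi(x(4))$ for every $x\in X$;

{\rm(b)} for every Lipschitz function $T$ on $[0,1]$ with $T(0)=0$ and $1/2\le T'\le3/2$, there is $x\in X$ with $x_1(T(s))=s$ for all $s\in[0,1]$ and with equality in {\rm(a)}.

Then for all $K,\eta>0$ and all sufficiently small $\eps$, every graph $G$ with $h_C(X,Z(G))\le\eps$ and at most $\eps^{-K}$ edges has at least $\eps^{-(2d+2)+\eta}$ vertices.
\end{proposition}

\begin{proof}
Put $Q=2d+2$. Fix an integer $N\ge1$ so large that $\delta=1/(N+3)$ satisfies $3Q\delta<\eta$. In this proof, constants may depend on $\varphi,d,K,N$, but not on $\eps$ or $G$.

\vspace{1mm}
\emph{Step 1. Labels.} Delete the vertices that cannot be reached from time $0$. For each remaining vertex $v$ define $Y_v\in\R^d$ coordinatewise: $Y_{v,i}$ is the maximum of $\int_0^{t_v}\varphi_i(z_1(t))\,dt$ over all paths $z$ from time $0$ to $v$. If $t_v=4$, all these paths are complete, so (a) gives $Y_{v,i}\le\Psi_i(x_v)+5\eps$.

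Let $x\in X$ satisfy (a) with equality, and let $z$ be a complete path with $\|z-x\|_C\le\eps$. Consider the numbers
\[
Y_{v,i}-\int_0^{t_v}\varphi_i(z_1(t))\,dt
\]
at the successive vertices of this path. The first is zero. They do not decrease, because a maximizing path to one vertex can be continued along the next edge of $z$. The last is at most $10\eps$, because $\int_0^4\varphi_i(z_1)\,dt\ge\Psi_i(z(4))-5\eps$. Also $\int_0^4\|\varphi(z_1)-\varphi(x_1)\|\,dt\le4\eps$. Hence the vectors
\begin{equation}\label{offset}
o_v=Y_v-\int_0^{t_v}\varphi(x_1(t))\,dt
\end{equation}
start from zero and have total variation at most $M\eps$ along the path, where $M=10d+4$.

\vspace{1mm}
\emph{Step 2. A metric.} For points $\zeta=(t,s,y)$ and $\zeta'=(t',s',y')$ of $\R\times\R\times\R^d$ put
\[
\Delta(\zeta,\zeta')=y'-y-\tfrac12\big(\varphi(s)+\varphi(s')\big)(t'-t),
\]
\[
\dist(\zeta,\zeta')=\max\big\{|t-t'|,\ |s-s'|,\ \|\Delta(\zeta,\zeta')\|^{1/2}\big\}.
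\]
This is a metric. Indeed,
\[
\Delta(\zeta,\zeta'')-\Delta(\zeta,\zeta')-\Delta(\zeta',\zeta'')=\tfrac12\big(\varphi(s')-\varphi(s'')\big)(t'-t)+\tfrac12\big(\varphi(s')-\varphi(s)\big)(t''-t'),
\]
and the norm of the right-hand side is at most $\dist(\zeta,\zeta')\dist(\zeta',\zeta'')$, which gives the triangle inequality.

Every closed ball $B(\zeta,\rho)$ has Lebesgue measure $c_d\rho^Q$. Translations of the $y$ coordinate, written $\zeta+o$, are isometries. To each vertex we assign the point $P_v=(t_v,x_{v,1},Y_v)$, and $\mu(B)$ denotes the number of vertices with $P_v\in B$.

\vspace{1mm}
\emph{Step 3. A random trajectory.} For $j=0,\dots,N$ put
\[
n_j=\lceil\eps^{(j+2)\delta-1}\rceil,\qquad \tau_j=1/n_j .
\]
Then $\eps/\tau_0\le2\eps^{2\delta}$ and $\tau_j\le\eps^\delta$, and for $j\ge1$
\begin{equation}\label{scales}
\tau_{j-1}/\tau_j\le C\eps^{\delta},\qquad \eps\tau_j/\tau_{j-1}^2\le C\eps^{j\delta}.
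\end{equation}

Divide $[0,1]$ into $n_j$ equal intervals, called $j$-cells. To each $j$-cell $I$ attach a random vector $\omega_I=(\omega_I^0,\omega_I^1)\in\R\times\R^d$. All coordinates of all these vectors are independent and uniformly distributed on $[-c_*,c_*]$, where $c_*=1/(2(N+1)(d+1))$. Let $I_j(s)$ be the $j$-cell containing $s$, and define
\[
T(0)=0,\qquad T'(s)=1+\sum_{j=0}^N\Big(\omega^0_{I_j(s)}+\tau_j^{-1}\big\langle\omega^1_{I_j(s)},\,\varphi(s)-\varphi_{I_j(s)}\big\rangle\Big).
\]
Then $1/2\le T'\le3/2$. Set
\[
y(s)=\int_0^s\varphi(\sigma)T'(\sigma)\,d\sigma,\qquad \zeta(s)=(T(s),s,y(s)).
\]
The Lipschitz bound on $\varphi$ gives
\begin{equation}\label{curve}
\dist(\zeta(s),\zeta(s'))\le2|s-s'| .
\end{equation}
If $x$ corresponds to $T$ as in (b), then $y(s)=\int_0^{T(s)}\varphi(x_1(t))\,dt$.

\vspace{1mm}
\emph{Step 4. No edge follows the trajectory for long.} Fix an integer $k$ with $2\delta k>K+1$. A \emph{window} is a union of $k$ consecutive $0$-cells. An edge with arc $z$ \emph{follows} $T$ on a window $W$ if its domain contains $T(W)$ and $|z_1(T(s))-s|\le\eps$ for all $s\in W$.

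Fix an edge and a window. Condition on all random variables except the $k$ numbers $\omega_I^0$ of the $0$-cells in the window. The value of $T$ at the left end of the window is then fixed.

Suppose that the edge follows two realizations $T$ and $\widetilde T$, and that $T(s)\le\widetilde T(s)$ at some $s\in W$. Then $T(s)=\widetilde T(s')$ for some $s'\in W$. Both $s$ and $s'$ are within $\eps$ of $z_1(T(s))$, so $\widetilde T(s)-T(s)\le3\eps$. By symmetry, $|T-\widetilde T|\le3\eps$ on $W$.

The increment of $T$ on a $0$-cell $I\subset W$ is $\tau_0\omega_I^0$ plus a fixed number. So each of the $k$ free variables is confined to an interval of length $6\eps/\tau_0$, and the edge follows $T$ on $W$ with probability at most $C\eps^{2\delta k}$. There are at most $\eps^{-K-1}$ pairs of an edge and a window. Hence, with probability tending to one as $\eps\to0$,
\begin{equation}\label{E1}
\text{no edge follows $T$ on any window.}
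\end{equation}

\vspace{1mm}
\emph{Step 5. The trajectory rarely meets concentrations of vertices.} Put
\[
\rho_j=(2k+32)\tau_j,\qquad \Lambda=\ln^{6d+1}(1/\eps),\qquad \vartheta=1/(4N).
\]
Fix $j\in\{1,\dots,N\}$. Call a point $\zeta$ \emph{$j$-crowded} if
\[
\mu(B(\zeta,2\rho_{j-1}))>\Lambda\,(\rho_{j-1}/\rho_j)^Q\,\mu(B(\zeta,\rho_j/2)).
\]

In any ball $B_0=B(\zeta_0,\rho_j/8)$, the $j$-crowded points have measure at most $C\tau_j^Q/\Lambda$. To see this, put $B_1=B(\zeta_0,\rho_j/4)$. For $\zeta\in B_0$ we have $B(\zeta,2\rho_{j-1})\subset B_1\subset B(\zeta,\rho_j/2)$ by (\ref{scales}). The Fubini theorem gives
\[
\int_{B_0}\mu(B(\zeta,2\rho_{j-1}))\,d\zeta\le c_d(2\rho_{j-1})^Q\mu(B_1).
\]
If $\mu(B_1)=0$, no point of $B_0$ is $j$-crowded. Otherwise the bound follows from the Markov inequality.

Number the $j$-cells $I^1,\dots,I^{n_j}$ from left to right. For $o\in\R^d$ and $i\ge2$, let $F_i(o)$ be the fraction of those $s\in I^i$ for which $\zeta(s)+o$ is $j$-crowded.

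Condition on all variables except $\omega_I$, where $I=I^{i-1}$. The value of $\zeta$ at the left end of $I$ is then fixed. By (\ref{curve}), the points $\zeta(s)+o$, $s\in I^i$, lie in a fixed ball of radius $4\tau_j\le\rho_j/8$. For each such $s$, the vector $(T(s),y(s))$ is an affine function of $\omega_I$ with linear part
\[
\begin{pmatrix}\tau_j&0\\ \tau_j\varphi_I&\Sigma_I\end{pmatrix}.
\]
By (\ref{nondeg}), its density is at most $C\tau_j^{-2d-1}\ln^{6d}(1/\eps)$. Averaging over $s\in I^i$, we see that the conditional expectation of $F_i(o)$ is at most
\[
C\tau_j^{-Q}\ln^{6d}(1/\eps)\cdot\tau_j^Q/\Lambda=C/\ln(1/\eps).
\]
So the conditional probability that $F_i(o)>\vartheta$ is at most $\pi_\eps=C/\ln(1/\eps)$.

The variable $F_i(o)$ does not depend on the vectors attached to the $j$-cells after $I^i$. Take $l$ indices of the same parity and fixed vectors $o_i$. Conditioning successively, starting from the largest index, we find that all the corresponding events $F_i(o_i)>\vartheta$ occur with probability at most $\pi_\eps^{\,l}$. Therefore, for a fixed sequence $(o_1,\dots,o_{n_j})$, the inequality
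\begin{equation}\label{E2}
\#\{i\ge2:\ F_i(o_i)>\vartheta\}<\vartheta n_j
\end{equation}
fails with probability at most $2^{n_j}\pi_\eps^{\vartheta n_j/2}$.

The vectors (\ref{offset}) may depend on the whole trajectory, so we need (\ref{E2}) for many sequences at once. Fix an $\eps^2$-net of the ball $\|o\|\le M\eps$ with at most $C\eps^{-d}$ points. Let $\mathcal O_j$ be the set of sequences of length $n_j$ in this net that change value at most
\[
q_j=\lceil2M\eps/\tau_{j-1}^2\rceil
\]
times. By (\ref{scales}), $(q_j+1)/n_j\le C\eps^\delta$. Hence, for small $\eps$,
\[
\#\mathcal O_j\le2^{n_j}(C\eps^{-d})^{q_j+1}\le4^{n_j}.
\]
Since $(8\pi_\eps^{\vartheta/2})^{n_j}\to0$, with probability tending to one (\ref{E2}) holds for all $j=1,\dots,N$ and all sequences in $\mathcal O_j$.

\vspace{1mm}
\emph{Step 6. Counting the vertices.} Fix a realization $T$ with this last property and with (\ref{E1}). Take $x\in X$ from (b) and a complete path within $\eps$ of $x$. For $s\in[0,1]$, let $v$ be the last vertex of the path with $t_v\le T(s)$. Write $t_v=T(s_v)$ and put $o(s)=o_v$.

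By (\ref{E1}), $s-s_v\le(k+1)\tau_0$. The points $P_v$ and $\zeta(s_v)+o(s)$ differ only in the second coordinate, and by at most $\eps$. Using (\ref{curve}), we get
\begin{equation}\label{base}
\mu\big(B(\zeta(s)+o(s),\rho_0)\big)\ge1\qquad\text{for all }s\in[0,1].
\end{equation}

By Step 1, the step function $o(\cdot)$ starts from zero and has variation at most $M\eps$. For each $j\ge1$ we can therefore divide $[0,1]$ into at most $q_j+1$ intervals, on each of which its oscillation is at most $\tau_{j-1}^2/2$. Choose a net point for each interval, and assign to each $j$-cell the net point of the interval containing its left end. This gives a sequence $(o_i)\in\mathcal O_j$ such that $\|o(s)-o_i\|\le\tau_{j-1}^2$ inside the $i$-th cell, for all but at most $q_j$ cells.

Call a point $s$ of the $i$-th cell \emph{$j$-good} if this inequality holds at $s$ and $\zeta(s)+o_i$ is not $j$-crowded. By (\ref{E2}), the points that are not $j$-good have measure at most $2\vartheta+(q_j+1)/n_j\le3\vartheta$. Since $3\vartheta N<1$, some $s$ is $j$-good for every $j=1,\dots,N$.

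Put $\zeta^*=\zeta(s)+o(s)$. For each $j$ there is a point $\zeta^j$ which is not $j$-crowded and satisfies $\dist(\zeta^*,\zeta^j)\le\tau_{j-1}$. Hence
\begin{align*}
\mu(B(\zeta^*,\rho_{j-1}))\le\mu(B(\zeta^j,2\rho_{j-1}))&\le\Lambda(\tau_{j-1}/\tau_j)^Q\mu(B(\zeta^j,\rho_j/2))\\
&\le\Lambda(\tau_{j-1}/\tau_j)^Q\mu(B(\zeta^*,\rho_j)).
\end{align*}
Combining these $N$ inequalities with (\ref{base}), we find that the number of vertices is at least
\[
\Lambda^{-N}(\tau_N/\tau_0)^Q\ge c\,\Lambda^{-N}\eps^{-Q(1-3\delta)}.
\]
Since $3Q\delta<\eta$, this exceeds $\eps^{-Q+\eta}$ for small $\eps$.
\end{proof}

When $p$ is close to $1$, a different obstruction dominates. The system can draw a complicated pattern in a very short time, and the model needs a vertex inside each such pattern.

\begin{proposition}\label{fast}
Let $1<p<\infty$ and $\theta=r=1$, and consider the system
\begin{equation}\label{chain}
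\dot x_1=u_1,\qquad \dot x_i=x_{i-1}\quad(i=2,\dots,n),\qquad x(0)=0 .
\end{equation}
For all $K,\eta>0$ and all sufficiently small $\eps$, we have $N_K(\eps)\ge\eps^{-n-p/(p-1)+\eta}$.
\end{proposition}

\begin{proof}
The system is linear and controllable, and it can wait at the origin. So there is $c>0$ such that every $y$ with $\|y\|\le c$ can be reached at every time $t\in[1/2,3/4]$ with $\int_0^t\|u\|^pds\le1/2$. Put
\[
k=\lfloor K\log_2(1/\eps)\rfloor+1,\qquad \sigma=\big(2k(3\eps)^p\big)^{1/(p-1)} .
\]
After reaching $(t,y)$, apply $u_1=\pm3\eps/\sigma$ on each of $k$ consecutive intervals of length $\sigma$. The other components of $u$ are zero, and $u=0$ afterwards. This consumes $k\sigma(3\eps/\sigma)^p=1/2$, so all $2^k$ choices of signs are admissible.

Any two of these trajectories differ by at least $6\eps$ somewhere in $[t,t+k\sigma]$. An edge whose domain contains this interval is therefore within $\eps$ of at most one of them there. Since $2^k>\eps^{-K}$, one of the approximating paths has a vertex $v$ with $t_v\in(t,t+k\sigma)$. As $\sigma=o(\eps)$, this vertex satisfies $\|x_v-y\|\le5k\eps$.

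Let $t$ run through a grid of step $k\sigma$, and $y$ through a grid of step $11k\eps$. The resulting vertices are distinct, and there are at least $c(k\sigma)^{-1}(k\eps)^{-n}$ of them. Since $k$ is logarithmic in $1/\eps$, the claim follows.
\end{proof}

\begin{theorem}\label{lower}
For all $n,m\ge1$, $p\in(1,\infty]$ and $\theta,r>0$ there is an autonomous system (\ref{sys}) with globally Lipschitz right-hand side such that, for all $K,\eta>0$ and all sufficiently small $\eps$,
\[
N_K(\eps)\ge\eps^{-\kappa(n,p)+\eta}.
\]
The system does not depend on $K$, $\eta$ or $\eps$.
\end{theorem}

\begin{proof}
By rescaling, we may choose $\theta$ and $r$ freely. For $p\le(n+2)/(n+1)$ the theorem follows from Proposition \ref{fast}. In the other cases let $\theta=4$ and $x(0)=0$, and take $\varphi=(\varphi_1,\dots,\varphi_n)$ from Proposition \ref{phi}. Note that if $T$ is as in condition (b) of Proposition \ref{count}, then $T(1)\in[1/2,3/2]$ and the derivative of $T^{-1}$ lies in $[2/3,2]$.

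For $p=\infty$ take $r=1$ and
\[
\dot x_1=1+u_1,\qquad \dot x_i=\varphi_i(x_1)\quad(i=2,\dots,n).
\]
Apply Proposition \ref{count} with $d=n-1$, the function $(\varphi_2,\dots,\varphi_n)$ and $\Psi(x)=(x_2,\dots,x_n)$. Condition (a) always holds with equality. Condition (b) holds because $\dot x_1$ can be any measurable function with values in $[0,2]$. We obtain the exponent $2d+2=2n$.

For finite $p$ take $r^p=4$ and
\[
\dot x_1=\min\{\|u\|^p,3\}-\varphi_1(x_1),\qquad \dot x_i=\varphi_i(x_1)\quad(i=2,\dots,n).
\]
Every admissible trajectory satisfies
\begin{equation}\label{budget}
x_1(4)+\int_0^4\varphi_1(x_1(t))\,dt\le\int_0^4\|u(t)\|^pdt\le4 .
\end{equation}
So (a) holds with $d=n$ and $\Psi(x)=(4-x_1,x_2,\dots,x_n)$.

To check (b), put $x_1=T^{-1}$ on $[0,T(1)]$ and continue it with a constant velocity $b\in[1/2,2]$. The left-hand side of (\ref{budget}) depends continuously on $b$. It is at most $13/4$ for $b=1/2$ and at least $11/2$ for $b=2$, so it equals $4$ for some $b$. Choose a measurable control with $\|u\|^p=\dot x_1+\varphi_1(x_1)$, a quantity which lies in $[0,3]$. This control generates $x_1$, consumes exactly $4$, and gives equality in (a). Proposition \ref{count} now gives the exponent $2n+2$.
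\end{proof}

Globally Lipschitz autonomous systems satisfy Conditions 2.A--2.C. Hence Theorems \ref{upper} and \ref{lower} give the following statement.

\begin{corollary}
Let $K\ge K_0(n,p)$. For every system satisfying Conditions 2.A--2.C,
\[
\limsup_{\eps\to0}\frac{\ln N_K(\eps)}{\ln(1/\eps)}\le\kappa(n,p).
\]
For the system of Theorem \ref{lower}, the limit exists and equals $\kappa(n,p)$.
\end{corollary}

In the plane, with bounded controls, the worst case is already attained by the double integrator.

\begin{corollary}
For the system $\dot x_1=u$, $\dot x_2=x_1$, $|u|\le1$, $x(0)=0$ on $[0,4]$, and for every $K\ge K_0(2,\infty)$, we have $N_K(\eps)=\eps^{-4+o(1)}$.
\end{corollary}

\begin{proof}
Adding the function $(t,t^2/2)$ to all trajectories, arcs and positions changes the first equation to $\dot x_1=1+u$ and preserves the second. The function $\varphi(s)=s$ is nondegenerate, since $\Sigma_I=|I|^2/12$. Proposition \ref{count} with $d=1$ and $\Psi(x)=x_2$ gives the lower bound, and Theorem \ref{upper} gives the upper bound.
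\end{proof}

\begin{remark}
For graphs without parallel edges, Theorem \ref{lower} needs no assumption on the number of edges, since such a graph with at most $\eps^{-\kappa}$ vertices has at most $\eps^{-2\kappa}$ edges. This covers every scheme of the above form whose paths are broken lines through its nodes, whatever its mesh, rounding rule and memory. For bounded controls, such a scheme needs $\eps^{-2n+o(1)}$ states in the worst case, compared with $O(\eps^{-2n-1})$ for the fully discrete Euler scheme.
\end{remark}

\section*{Conclusion}

Under Conditions 2.A--2.C, the set of trajectories of a system with controls in an $L_p$ ball, $1<p\le\infty$, can be approximated by the paths of a graph of polynomial size. Among such graphs, the worst-case exponent of the number of states is given by (\ref{kappa}). For $(n+2)/(n+1)\le p<\infty$, a limited control resource costs exactly two more powers of $1/\eps$ than a geometric constraint. For smaller $p$, short bursts of control determine the exponent.

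The upper bound is an existence statement: neither the number of edges nor the time needed to find the graph has been optimized. The lower bound concerns the whole set of trajectories and makes no claim about computing attainable sets alone. Its examples are Lipschitz, and the worst-case exponent for infinitely smooth systems is not determined here in general.

\end{document}
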